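# SHORTER PROOFS IN THE CONVERGENCE THEORY OF ITERATIVE ESTIMATORS, WITH AN APPLICATION TO BINARY RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Dominitz and Sherman (2005) on the limiting distribution of an iterative estimator. The proof bounds a single increment of the sample mapping in two ways. It needs no consistency step and inverts no random matrix, and it shows that one of the six original hypotheses can be deleted. We also reprove their rate and consistency theorems. In their binary response application, a counting argument and a conditional moment identity replace all five auxiliary lemmas.

## 1. Introduction

Many estimators are computed by applying a data-dependent mapping repeatedly to a starting value. Numerical analysis describes how the iterates approach the fixed point of that mapping. For inference, one needs their distribution around the population parameter. Dominitz and Sherman (2005), henceforth DS, obtain this distribution when the mapping is a contraction with probability tending to one. This result, their Theorem 4, is the main theorem of their theory. Their proof follows the usual route for estimating equations. It assumes that the iterates are consistent, transfers consistency to the fixed point and then to an intermediate point, finds the limit of the Jacobian there, and inverts that random Jacobian.

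This paper shows that those steps can be omitted. The contraction inequality gives the rate of convergence of the fixed point at once. The mapping may then be replaced by an affine mapping with a nonrandom slope, and the limit law follows. We obtain the full theorem without its consistency hypothesis.

The longest proof in DS is that of their Theorem 7, on consistency of an iterative least squares (ILS) estimator in a semiparametric binary response model. We shorten it as well. One count of the observations in a short interval replaces four lemmas on window widths, density estimates and sample spacings. One conditional moment identity replaces the explicit differentiation of truncated means. We make explicit a normalization and an identification condition that the original proof uses without listing them.

The devices we use have precedents. Our bound on the fixed point is the classical error estimate for contractions (see Palais, 2007). Applying it before linearizing is how one proves that a fixed point depends smoothly on a parameter (Chow and Hale, 1982; Schecter, n.d.). By contrast, the standard limit theorems for estimating equations start from a consistent estimator (Huber, 1967; Jacod and Sørensen, 2018), and Kaido and Wüthrich (2021) proceed through Hadamard differentiability of the fixed point. Nearest neighbor radii are bounded with Vapnik–Chervonenkis inequalities by Kpotufe (2011) and Jiang (2019), among others. Differentiating an orthogonality condition is familiar from Newey (1994) and Hahn and Ridder (2013). Our contribution is to use these devices to remove steps from the proofs in DS. No result of DS is used.

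Section 2 states the general theorems, Section 3 treats the ILS estimator, and Section 4 concludes. All proofs are in the appendix.

## 2. Theory

Let $\beta_0\in\mathbb R^k$ be the parameter of interest. Let $M_n$ and $\hat M_n$ be population and sample mappings of $\mathbb R^k$ into itself. Both may be random, and $M_n(\beta_0)=\beta_0$. From a common, possibly random, starting point $\beta_n^0=\hat\beta_n^0$, put
$$\beta_n^i=M_n(\beta_n^{i-1}),\qquad \hat\beta_n^i=\hat M_n(\hat\beta_n^{i-1}).$$
The estimator is $\hat\beta_n^{i(n)}$, where $i(n)$ is a positive integer.

Let $B_0$ be a closed ball with center $\beta_0$ that contains the starting point. Its radius $\rho_n$ may be random; DS take $\rho_n=|\beta_n^0-\beta_0|$. Limits are as $n\to\infty$, and "wp $\to1$" means with probability tending to one. Norms are Euclidean unless we say otherwise.

DEFINITION (DS). *A sequence $\{K_n\}$ of random mappings is an asymptotic contraction mapping (ACM) on $B_0$ if, for some constant $c\in[0,1)$, wp $\to1$, $K_n(B_0)\subseteq B_0$ and*
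$$|K_n(\phi)-K_n(\gamma)|\le c\,|\phi-\gamma|\quad\text{for all }\phi,\gamma\in B_0 .$$

The first result covers Theorems 1 and 2 of DS and holds in any norm. Put $r_n=\sup_{B_0}|\hat M_n-M_n|$.

THEOREM 1: *Suppose that $\{M_n\}$ is an ACM on $B_0$ with constant $c$, and that $r_n\le(1-c)\rho_n$ wp $\to1$. Then, wp $\to1$,*
$$|\hat\beta_n^i-\beta_n^i|\le r_n/(1-c)\quad\text{for all } i .$$
*In particular, if $r_n$ and $|\beta_n^{i(n)}-\beta_0|$ are both $O_p(n^{-\delta})$, or both $o_p(1)$, then so is $|\hat\beta_n^{i(n)}-\beta_0|$.*

REMARK 1. The condition on $\rho_n$ is automatic when $r_n=o_p(1)$ and the radius is bounded away from zero, as the proof in DS tacitly requires. Some such condition is needed. For example, take $\beta_0=0$, $M_n=0$, $\hat M_n(\phi)=2\phi$, $\beta_n^0=\rho_n=n^{-\delta}$ and $i(n)=n$. Our proof of Theorem 1 only compresses that of DS; see also Balakrishnan, Wainwright and Yu (2017).

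We turn to the main theorem. Suppose that $\hat M_n$ has first partial derivatives, and let $\hat V_n(\phi)$ be their matrix. Let $V(\phi)$ be a nonrandom matrix function; in DS it is the probability limit of $\nabla M_n(\phi)$. If $\{\hat M_n\}$ is an ACM on $B_0$, then wp $\to1$ it has a unique fixed point $\hat\beta_n$ there.

THEOREM 2: *Fix $\delta>0$. Suppose that*

(i) *$\{\hat M_n\}$ is an ACM on $B_0$;*

(ii) *$n^\delta|\hat\beta_n^{i(n)}-\hat\beta_n|=o_p(1)$;*

(iii) *$n^\delta(\hat M_n(\beta_0)-\beta_0)\Longrightarrow Z$;*

(iv) *$\sup_{|\phi-\beta_0|\le\epsilon_n}\|\hat V_n(\phi)-V(\phi)\|=o_p(1)$ whenever $\epsilon_n\to0$;*

(v) *$V$ is continuous at $\beta_0$.*

*Then $n^\delta(\hat\beta_n^{i(n)}-\beta_0)\Longrightarrow DZ$, where $D=[I_k-V(\beta_0)]^{-1}$.*

REMARK 2. This is Theorem 4 of DS without their hypothesis that $\hat\beta_n^{i(n)}$ is consistent. No consistency theorem is therefore needed to apply it. The radius of $B_0$ is unrestricted, and the partial derivatives of $\hat M_n$ need not be continuous. As in DS, the statement presupposes that $D$ exists. We check after the proof that this is automatic when $\rho_n>0$ wp $\to1$.

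## 3. An Illustration

Write the regressors as $X=(W',W^*)'$, where $W=(1,\bar W')'\in\mathbb R^k$ and the scalar $W^*$ has coefficient one. Put $T_\phi=W'\phi+W^*$ and $T=T_{\beta_0}$. We observe $n$ independent copies of $(Y,X)$, where $Y=\mathbf 1\{u\le T\}$. Let $F$ and $f$ be the distribution function and density of $u$, and let $g(\cdot,\phi)$ be the density of $T_\phi$. Define $F(t,\phi)=\mathbb P\{Y=1\mid T_\phi=t\}$ and
$$\nu(t,\phi)=t-\frac{\int_{-\infty}^tF(s,\phi)\,ds}{F(t,\phi)},\qquad
\pi(t,\phi)=t+\frac{\int_t^\infty[1-F(s,\phi)]\,ds}{1-F(t,\phi)} .$$

The ILS mapping of DS uses a number of neighbors $k_n$ and trimming constants $c_n$ and $s_n=c_n^\alpha$, where $\alpha>1$. Given $\phi$, label the observations so that their index values satisfy $t_1\le\dots\le t_n$, and put $t_0=t_1$ and $t_{n+1}=t_n$. For $k_n<i\le n-k_n$, let $\hat F_i$ be the average of $Y_{i-k_n},\dots,Y_{i+k_n}$. At the remaining ranks DS use one-sided averages, which will play no role. Define
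$$\hat\nu_j=t_j-\frac1{\hat F_j}\sum_{i\le j,\ |t_i|\le s_n}\hat F_i\,(t_i-t_{i-1}),$$
$$\hat\pi_j=t_j+\frac1{1-\hat F_j}\sum_{i\ge j,\ |t_i|\le s_n}(1-\hat F_i)(t_{i+1}-t_i).$$
Let $\hat u_j(\phi)=Y_j\hat\nu_j+(1-Y_j)\hat\pi_j$ if $|t_j|\le c_n$, and $\hat u_j(\phi)=0$ otherwise. The least squares step is
$$\hat M_n(\phi)=\phi-\Big(\sum_jW_jW_j'\Big)^{-1}\sum_jW_j\hat u_j(\phi).$$

Let $\mathcal N$ be a compact convex neighborhood of $\beta_0$. The following conditions are to hold uniformly over $\phi\in\mathcal N$. Each follows from the assumptions of DS shown in brackets.¹

B1. The error $u$ is independent of $X$ and has a log-concave density with support $\mathbb R$. Also, $\mathbb E|X|^2<\infty$. [A1, A2]

B2. $k_n\asymp n^{3/4}$, $c_n\to\infty$ and $c_n=n^{o(1)}$. [A3, A4]

B3. For $|t|\le s_n$, each of $g(t,\phi)$, $F(t,\phi)$ and $1-F(t,\phi)$ is at least $n^{-o(1)}$. [A5, A6]

B4. $\int_{-\infty}^{-s_n}F(s,\phi)\,ds\to0$ and $\int_{s_n}^\infty[1-F(s,\phi)]\,ds\to0$. [A7, A8]

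B5. The functions $g(\cdot,\phi)$ and $F(\cdot,\phi)$ are Lipschitz. [A9]

B6. Both $\nu(T_\phi,\phi)$ and $\pi(T_\phi,\phi)$ are continuously differentiable in $\phi$. They and their gradients have square integrable envelopes. [A11]

We also need the following.

B7. $\mathbb Eu=0$, and no nontrivial linear combination of the components of $\bar W$ is almost surely a function of $T$.

DS do not list B7, but they use it. Its first part is what makes $\beta_0$ a fixed point. Its second part is equivalent to the positive definiteness asserted at the end of the proof of their Lemma 5. Neither part can simply be omitted.²

A nonsingular linear transformation of $W$, with the matching transformation of $\phi$, preserves every index value and commutes with least squares. The prewhitening in DS is therefore only a change of coordinates. For the same reason we may center and standardize $\bar W$, so that $\mathbb EWW'=I_k$ and $\mathbb EW=e_1$, the first unit vector. We use the nonrandom population mapping
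$$M(\phi)=\phi-\mathbb E[W\,U(\phi)],\qquad U(\phi)=Y\nu(T_\phi,\phi)+(1-Y)\pi(T_\phi,\phi).$$

LEMMA 3: *Under B1–B7, $M(\beta_0)=\beta_0$, and there is a norm in which $M$ is a contraction of a ball $B\subseteq\mathcal N$ with center $\beta_0$ and positive radius.*

LEMMA 4: *Under B1–B7, $\sup_{\mathcal N}|\hat M_n-M|=o_p(1)$.*

These lemmas give Theorem 7 of DS, with B7 made explicit.

THEOREM 5: *Under B1–B7, there is a Euclidean ball $B_0$ with center $\beta_0$ and positive radius such that $|\hat\beta_n^{i(n)}-\beta_0|=o_p(1)$ whenever $\hat\beta_n^0\in B_0$ and $i(n)\to\infty$.*

REMARK 3. Lemma 5 of DS asserts contraction in the Euclidean norm, but its proof bounds only the eigenvalues of a nonsymmetric Jacobian. Euclidean contraction can fail.³ Changing the norm, as in Ostrowski's theorem (Ortega and Rheinboldt, 1970, Section 10.1), removes the difficulty. If the population mapping of DS is an ACM on some fixed ball in $\mathcal N$ centered at $\beta_0$, then its pointwise probability limit $M$ is a contraction there, and our proof applies to that ball too.

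## 4. Summary

The limit theorem of DS follows from a contraction bound and a linear approximation of one increment, with no preliminary consistency result. Their rate and consistency theorems follow from one inequality. For the ILS estimator, it is enough to know that nearest neighbor windows are short and that the imputed error has constant mean given the index. We have not revisited their second-stage Newton–Raphson procedure, to which Theorem 2 applies in place of their Theorem 4.

## NOTES

1. We read the bound on $\partial F(t,\phi)/\partial t$ in their A9 as a bound on its absolute value, which is how they use it.

2. Adding a constant to both $u$ and the intercept leaves the data unchanged, so a location normalization is needed. For the second part, let $k=2$, $\bar W=W^*\sim N(0,1)$, $\beta_0=(0,b)'$ and $u\sim N(0,(1+b)^2)$, with $b>0$. The rank condition of DS concerns only $W$ and does not exclude this design. The law of the data does not depend on $b$, so iterates from a common starting point cannot be consistent for two nearby values of $b$.

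3. Let $k=2$, let $\bar W,W^*,u$ be independent standard normal variables, and let $\beta_0=(a,1)'$. Normal regression shows that the first coordinate of $M(\phi)$ is $a(1+\phi_2^2)/(1+\phi_2)$. Its derivative in $\phi_2$ at $\beta_0$ is $a/2$, which exceeds one when $a>2$.

## REFERENCES

Bagnoli, M. and T. Bergstrom (2005): "Log-Concave Probability and Its Applications," *Economic Theory*, 26, 445–469.

Balakrishnan, S., M. J. Wainwright and B. Yu (2017): "Statistical Guarantees for the EM Algorithm: From Population to Sample-Based Analysis," *Annals of Statistics*, 45, 77–120.

Chow, S.-N. and J. K. Hale (1982): *Methods of Bifurcation Theory*. New York: Springer.

Dominitz, J. and R. P. Sherman (2005): "Some Convergence Theory for Iterative Estimation Procedures with an Application to Semiparametric Estimation," *Econometric Theory*, 21, 838–863.

Hahn, J. and G. Ridder (2013): "Asymptotic Variance of Semiparametric Estimators with Generated Regressors," *Econometrica*, 81, 315–340.

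Heckman, J. J. and B. Honoré (1990): "The Empirical Content of the Roy Model," *Econometrica*, 58, 1121–1149.

Huber, P. J. (1967): "The Behavior of Maximum Likelihood Estimates under Nonstandard Conditions," *Proceedings of the Fifth Berkeley Symposium*, 1, 221–233.

Jacod, J. and M. Sørensen (2018): "A Review of Asymptotic Theory of Estimating Functions," *Statistical Inference for Stochastic Processes*, 21, 415–434.

Jiang, H. (2019): "Non-Asymptotic Uniform Rates of Consistency for k-NN Regression," *Proceedings of AAAI*; arXiv:1707.06261.

Kaido, H. and K. Wüthrich (2021): "Decentralization Estimators for Instrumental Variable Quantile Regression Models," *Quantitative Economics*, 12, 443–475.

Kpotufe, S. (2011): "k-NN Regression Adapts to Local Intrinsic Dimension," *Advances in Neural Information Processing Systems*, 24; arXiv:1110.4300.

Newey, W. K. (1994): "The Asymptotic Variance of Semiparametric Estimators," *Econometrica*, 62, 1349–1382.

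Newey, W. K. and D. McFadden (1994): "Large Sample Estimation and Hypothesis Testing," *Handbook of Econometrics*, 4, 2111–2245.

Ortega, J. M. and W. C. Rheinboldt (1970): *Iterative Solution of Nonlinear Equations in Several Variables*. New York: Academic Press.

Palais, R. S. (2007): "A Simple Proof of the Banach Contraction Principle," *Journal of Fixed Point Theory and Applications*, 2, 221–223.

Schecter, S. (n.d.): "Contraction Mapping Theorem with Parameters," lecture notes.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge: Cambridge University Press.

## APPENDIX

PROOF OF THEOREM 1. Put $b=r_n/(1-c)$. Wp $\to1$, we have $b\le\rho_n$ and, for all $\phi,\gamma\in B_0$,
$$|\hat M_n(\phi)-M_n(\gamma)|\le c|\phi-\gamma|+(1-c)b\le\max\{|\phi-\gamma|,\,b\}.$$
Taking $\gamma=\beta_0$ shows that the sample iterates stay in $B_0$. Taking $(\phi,\gamma)=(\hat\beta_n^i,\beta_n^i)$ gives the bound by induction. □

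PROOF OF THEOREM 2. Put $h_n=\hat\beta_n-\beta_0$, $z_n=\hat M_n(\beta_0)-\beta_0$ and $V_0=V(\beta_0)$. Wp $\to1$, the fixed point equation holds and reads
$$h_n-z_n=\hat M_n(\beta_0+h_n)-\hat M_n(\beta_0).\tag{1}$$
By (i), the right side has length at most $c|h_n|$. Hence $|h_n|\le|z_n|/(1-c)=O_p(n^{-\delta})$, by (iii).

So wp $\to1$, $\beta_0+h_n$ lies in the ball $|\phi-\beta_0|\le n^{-\delta/2}$. By (iv) and (v), the supremum $\eta_n$ of $\|\hat V_n-V_0\|$ over this ball is $o_p(1)$. Move from $\beta_0$ to $\beta_0+h_n$ one coordinate at a time, which keeps us in the ball, and apply the mean value inequality to $\hat M_n(\phi)-V_0\phi$ on each leg. The right side of (1) then differs from $V_0h_n$ by at most $\sqrt k\,\eta_n|h_n|=o_p(n^{-\delta})$. Thus $h_n=Dz_n+o_p(n^{-\delta})$, and (ii) and (iii) finish the proof. □

To justify the last sentence of Remark 2, suppose that $V_0h=h$ with $h\ne0$. Scale $h$ so that $\beta_0+h$ lies in both balls. The same two bounds give $|h|\le(c+\sqrt k\,\eta_n)|h|$, which is false wp $\to1$.

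The remaining proofs concern only Section 3. They use three standard facts.

(F1) A log-concave density has log-concave distribution and survival functions (Bagnoli and Bergstrom, 2005).

(F2) For an iid sample in a Euclidean space, empirical and true probabilities differ by $O_p(n^{-1/2})$ uniformly over all intersections of at most three open or closed half-spaces. These sets form a Vapnik–Chervonenkis class (van der Vaart, 1998, Chapter 19).

(F3) Averages of iid random functions that are continuous on a compact subset of $\mathbb R^k$ and have an integrable envelope converge uniformly in probability to their mean (Newey and McFadden, 1994, Lemma 2.4).

PROOF OF LEMMA 3. The expression
$$F(t,\phi)\nu(t,\phi)+[1-F(t,\phi)]\pi(t,\phi)=t-\int_{-\infty}^tF(s,\phi)\,ds+\int_t^\infty[1-F(s,\phi)]\,ds$$
has derivative zero in $t$. Call its value $m(\phi)$. Setting $t=0$ gives $m(\beta_0)=\mathbb Eu=0$. Hence
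$$\bar U(\phi):=\mathbb E[U(\phi)\mid X]=F(T)\nu(T_\phi,\phi)+[1-F(T)]\pi(T_\phi,\phi)$$
satisfies
$$\mathbb E[\bar U(\phi)\mid T_\phi]=m(\phi),\qquad \bar U(\beta_0)=0.\tag{2}$$

By B1, B6 and dominated convergence, $M$ and $m=\mathbb E\bar U$ are continuously differentiable, and we may differentiate under the expectations below. Put $\dot U=\nabla\bar U(\beta_0)$ and $\kappa=\nabla m(\beta_0)$. For smooth $a$ with compact support, (2) gives
$$\mathbb E[\bar U(\phi)a(T_\phi)]=m(\phi)\,\mathbb Ea(T_\phi).$$
Differentiate at $\beta_0$, where $\bar U$ and $m$ vanish. The result is $\mathbb E[\dot Ua(T)]=\kappa\,\mathbb Ea(T)$. Thus $\mathbb E[\dot U\mid T]=\kappa$.

Write $\nu_0=\nu(\cdot,\beta_0)$, $\pi_0=\pi(\cdot,\beta_0)$ and $d=F\nu_0'+(1-F)\pi_0'$. By the chain rule, $\dot U-d(T)W$ is a function of $T$. (The last paragraph of this appendix checks that this step needs no further smoothness.) Therefore
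$$\dot U=\kappa+d(T)\tilde W,\qquad \tilde W=W-\mathbb E[W\mid T],$$
and so
$$\nabla M(\beta_0)=I_k-e_1\kappa'-\Sigma,\qquad \Sigma=\mathbb E[d(T)\tilde W\tilde W'].\tag{3}$$

Next, $0<d\le1$; DS take the corresponding bound from Heckman and Honoré (1990). Indeed, $\nu_0'=f\cdot(t-\nu_0)/F$ and $\pi_0'=f\cdot(\pi_0-t)/(1-F)$ are positive. They are at most one because, by (F1),
$$t-\nu_0(t)=\int_0^\infty\frac{F(t-s)}{F(t)}\,ds\quad\text{and}\quad \pi_0(t)-t=\int_0^\infty\frac{1-F(t+s)}{1-F(t)}\,ds$$
are nondecreasing and nonincreasing, respectively.

The first row and column of $\Sigma$ vanish. Since $\Sigma\le\mathbb EWW'=I_k$, B7 shows that the remaining block $\bar\Sigma$ has its eigenvalues in $[\lambda,1]$ for some $\lambda\in(0,1]$. A change of intercept only translates $F(\cdot,\phi)$, so $m(\phi+se_1)=m(\phi)+s$ and $\kappa=(1,\bar\kappa')'$. By (3), $\nabla M(\beta_0)$ sends $h=(h_1,\bar h)$ to
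$$\big(-\bar\kappa'\bar h,\ (I_{k-1}-\bar\Sigma)\bar h\big).$$

Choose $\theta>0$ with $\theta|\bar\kappa|<\lambda$, and use the norm $|h|_*=\theta|h_1|+|\bar h|$. The operator norm of $\nabla M(\beta_0)$ is then at most $\theta|\bar\kappa|+1-\lambda<1$. By continuity of $\nabla M$, the mapping $M$ has Lipschitz constant less than one on a small $|\cdot|_*$-ball about $\beta_0$. It fixes the center, by (2), and so maps the ball into itself. □

PROOF OF LEMMA 4. Let $\xi_n$ be the largest difference between empirical and true probabilities of the events $\{T_\phi\in J\}$ and $\{Y=1,\,T_\phi\in J\}$, over all $\phi$ and all intervals $J$. By (F2), we may work on the event $\xi_n\le n^{-9/20}$. Put $\ell=n^{-1/5}$ and take $n$ large. All bounds below are uniform in $\phi\in\mathcal N$ and in the ranks.

*Windows.* Let $|t_i|\le s_n$. By B3 and B5, $g\ge n^{-o(1)}$ within distance $\ell$ of $t_i$. Each of the intervals $(t_i-\ell,t_i)$ and $(t_i,t_i+\ell)$ therefore contains at least $n(\ell n^{-o(1)}-\xi_n)>k_n$ index values. Hence $k_n<i\le n-k_n$ and
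$$J:=[t_{i-k_n},t_{i+k_n}]\subset(t_i-\ell,\,t_i+\ell).\tag{4}$$

Besides the $2k_n+1$ observations averaged in $\hat F_i$, the interval $J$ contains only observations tied with its endpoints. There are at most $2n\xi_n$ of these, because points have probability zero. With $q=(2k_n+1)/n$, it follows that
$$q=\mathbb P\{T_\phi\in J\}+O(\xi_n),\qquad q\hat F_i=\int_JF(s,\phi)g(s,\phi)\,ds+O(\xi_n).$$
Now $\xi_n/q=O(\ell)$, and $F(\cdot,\phi)$ varies by $O(\ell)$ on $J$. Therefore
$$\hat F_i=F(t_i,\phi)+O(\ell).\tag{5}$$

*Sums.* Let $|t_j|\le c_n$. By (4), the cells $(t_{i-1},t_i]$ in the sum defining $\hat\nu_j$ have length less than $\ell$. They partition an interval $(x,t_j]$ with $|x+s_n|\le\ell$. By (5) and B5, that sum equals
$$\int_{-s_n}^{t_j}F(s,\phi)\,ds+O(s_n\ell).$$
In the same way, the sum defining $\hat\pi_j$ equals $\int_{t_j}^{s_n}[1-F(s,\phi)]\,ds+O(s_n\ell)$.

Define $U^n(\phi)$ like $U(\phi)$, but cut off the integrals in $\nu$ and $\pi$ at $-s_n$ and $s_n$, and multiply by $\mathbf 1\{|T_\phi|\le c_n\}$. Dividing the two sums by $\hat F_j$ and $1-\hat F_j$, and using (5), B2 and B3, we obtain
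$$\max_j\,|\hat u_j(\phi)-U_j^n(\phi)|\le n^{-1/5+o(1)}.\tag{6}$$

*Trimming.* Fix $R$. On $\{|X|\le R\}$ the index $T_\phi$ is bounded, so B3 keeps $F(T_\phi,\phi)$ away from zero and one. By B2 and B4, $U^n-U\to0$ uniformly on this set. For every $X$, each of $U^n$ and $U$ is zero or lies between $\nu(T_\phi,\phi)$ and $\pi(T_\phi,\phi)$. Both are thus bounded by a square integrable envelope $H$. Together with (6), this gives
$$\sup_\phi\frac1n\sum_j|W_j|\,|\hat u_j(\phi)-U_j(\phi)|\le o_p(1)+\frac2n\sum_j|W_j|H_j\mathbf 1\{|X_j|>R\}.$$
The mean of the last term tends to zero as $R\to\infty$, so the left side is $o_p(1)$. Finally, $n^{-1}\sum_jW_jU_j(\phi)\to\mathbb E[WU(\phi)]$ uniformly in probability by (F3), and $n^{-1}\sum_jW_jW_j'\to I_k$ in probability. □

PROOF OF THEOREM 5. Let $B_0$ be a Euclidean ball about $\beta_0$ inside the ball $B$ of Lemma 3. Apply Theorem 1 on $B$, in the norm of that lemma, with $M_n=M$. Lemma 4 gives $r_n=o_p(1)$, and the population iterate is within $O(c^{i(n)})=o(1)$ of $\beta_0$. □

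THE CHAIN RULE IN LEMMA 3. If $\nu$ and $\pi$ are jointly differentiable in $(t,\phi)$, as the calculation in DS takes for granted, there is nothing to add. In general, fix a direction $v$ and put $A=W'v$ and $\gamma_\epsilon=\nu(\cdot,\beta_0+\epsilon v)-\nu_0$. By B6, $\gamma_\epsilon(T+\epsilon A)/\epsilon$ has an almost sure limit $b$ as $\epsilon\to0$. We must show that $b$ is a function of $T$. By B3–B5, the $\gamma_\epsilon$ are equi-Lipschitz on bounded sets. Since $T$ has full support, they therefore tend to zero locally uniformly. For constants $a_1,a_2$, the functions $[\gamma_\epsilon(t+\epsilon a_1)-\gamma_\epsilon(t+\epsilon a_2)]/\epsilon$ are thus locally bounded, uniformly in $\epsilon$, and their integrals over bounded intervals tend to zero. So do their integrals against any integrable function of bounded support. Now let $(A^\circ,b^\circ)$ be a conditionally independent copy of $(A,b)$ given $T$. For any event $E$ on which $T$, $A$ and $A^\circ$ are bounded,
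$$\mathbb E[(b-b^\circ)\mathbf 1_E]=\lim_{\epsilon\to0}\mathbb E\Big[\frac{\gamma_\epsilon(T+\epsilon A)-\gamma_\epsilon(T+\epsilon A^\circ)}{\epsilon}\,\mathbf 1_E\Big]=0 .$$
The last equality holds when $A$ and $A^\circ$ are replaced by simple random variables, because $T$ has a density. It extends by uniform approximation and the Lipschitz bound. Hence $b=b^\circ$ almost surely, so $b$ is a function of $T$. The same argument applies to $\pi$. □
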